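\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A sharp uncertainty inequality for $q$-commuting random
variables and exact rates in kernel regression estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Let $q=e^{i\pi\kappa}$ with $0<\kappa\le1$. We prove that unitaries with
$u_ju_k=qu_ku_j$ for $j<k$ satisfy $\sum_k|\varphi(u_k)|^{2/\kappa}\le1$ in
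every state $\varphi$. The constant and the exponent are optimal. We deduce
that the universal such unitaries span $\ell^{2/(2-\kappa)}$, and we compute
all moments of their linear combinations up to absolute constants. This
yields a $q$-Bernstein inequality and a law of the iterated logarithm with
normalization $\sqrt{n(\log\log n)^{1-\kappa}}$. Under $q$-commuting errors,
the kernel regression estimator is asymptotically $q$-normal, and its uniform
stochastic error has exact order $\sqrt{(\log n)^{1-\kappa}/(nh_n)}$.

\begin{center}\textbf{R\'esum\'e}\end{center}
Nous d\'emontrons une in\'egalit\'e d'incertitude optimale pour un nombre
quelconque de variables qui $q$-commutent, avec $|q|=1$. Elle permet de
calculer, \`a des constantes absolues pr\`es, la norme et les moments de leurs
sommes. On en d\'eduit une in\'egalit\'e de Bernstein, une loi du logarithme
it\'er\'e et la vitesse uniforme exacte de l'estimateur \`a noyau de la
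r\'egression.

\medskip
\textbf{Keywords:} $q$-commutation, noncommutative torus, Khintchine
inequality, regression estimation.

\textbf{2020 Mathematics Subject Classification:} 46L53, 60E15, 47A20, 62G08.

\section{Introduction}

Much of $q$-calculus rests on the relation $xy=qyx$. Under this relation the
$q$-binomial formula holds and the $q$-exponential turns sums into products.
Ordinary calculus is the case $q=1$. Nkou and Melong \cite{NM} brought these
ideas to nonparametric regression. They study the asymptotic normality and
strong consistency of the Nadaraya--Watson estimator by means of a
$q$-Lyapunov theorem and a $q$-Bernstein inequality, both stated under
$q$-commutation hypotheses. Their work raises a basic question. How large is
a sum of $q$-commuting random variables, and can $q$ change the rate of
convergence of an estimator?

For $q\ne1$, two numbers $q$-commute only if their product vanishes, so the
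variables must be operators. Independence then forces $|q|=1$
(Proposition \ref{structure}). We therefore leave the range $0<q<1$ of
\cite{NM} and take $q=e^{i\pi\kappa}$. Our main result is that any unitaries
with $u_ju_k=qu_ku_j$ for $j<k$ satisfy
\begin{equation}\label{head}
\sum_{k=1}^n|\varphi(u_k)|^{2/\kappa}\le1
\end{equation}
in every state $\varphi$, and that this describes the possible expectations
up to a factor $e^{\kappa}$. From (\ref{head}) we obtain two-sided estimates
for all moments of all weighted sums. In particular, the deviation that has
probability $e^{-s}$ is smaller than the classical one by the factor
$s^{-\kappa/2}$.

For anticommuting observables, (\ref{head}) is a known uncertainty relation
\cite{TG,WW}. The case of two unitaries is studied in \cite{MS,GS}. The
closest work for $n$ unitaries is that of Gerhold, Pandey, Shalit and Solel
\cite{GPSS}. They express a dilation constant through
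$\|\sum_k(u_k+u_k^*)\|$, estimate it numerically for $n=3$, and prove a
general bound which here grows exponentially with $n$. We show that the true
growth is a power of $n$, and we find the power. Central limit theorems for
variables that commute up to a phase are given in \cite{Sp,MN} for random
phases, and by Alahmade \cite{Al} for a fixed phase. The moment computation
in our Theorem \ref{limit} follows these works; the tail estimate there is
the new part. The general noncommutative inequalities of Junge and Zeng
\cite{JZ} and the law of the iterated logarithm of Zeng \cite{Ze} apply to our
sums, but they give upper bounds of the classical order.

Several ideas in the proofs come from elsewhere. Bounding a field with a
fractional exchange phase by comparison with a fermion is a device of
conformal field theory; see \cite{Wa}. Changing a phase by tensoring with Weyl
unitaries is taken from \cite{GS,GPSS}. Riesz products are classical, and the
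form of our moment estimate is modelled on the results of Montgomery-Smith
\cite{Mo} and Hitczenko \cite{Hi} for random signs.

Section 2 describes $q$-commuting variables, and Section 3 defines the
regression model and its estimator. The assumptions and results are in
Section 4. The remaining proofs are in Section 5.

\section{Preliminaries}

A state on a unital $*$-algebra is a linear functional $\varphi$ with
$\varphi(1)=1$ and $\varphi(x^*x)\ge0$. A tracial probability space is a von
Neumann algebra with a faithful normal tracial state $\tau$. We write
$\re x=(x+x^*)/2$, $\|x\|_m=\tau(|x|^m)^{1/m}$, and $\|x\|$ for the operator
norm. A normal operator has a law under $\tau$. For self-adjoint $x$, the
trace of the spectral projection $1(x>t)$ is written $\tau(x>t)$. Projections
satisfy
\begin{equation}\label{lattice}
\tau\Big(1-\bigwedge_j\Pi_j\Big)\le\sum_j\tau(1-\Pi_j).
\end{equation}

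Let $|q|=1$. On the Hilbert space with orthonormal basis $(\delta_\nu)$,
indexed by the finitely supported integer sequences, put
$$
u_k\delta_\nu=q^{-(\nu_1+\dots+\nu_{k-1})}\delta_{\nu+e_k},\qquad
\tau(x)=\langle\delta_0,x\delta_0\rangle .
$$
Then $u_ju_k=qu_ku_j$ for $j<k$. These unitaries generate a tracial
probability space $(\M,\tau)$, the noncommutative torus, in which
$\tau(u_1^{\nu_1}\cdots u_n^{\nu_n})=0$ for $\nu\ne0$. Let $\M_A$ be the von
Neumann algebra generated by $u_k$, $k\in A$. For $|z|=1$, the map
$u_k\mapsto zu_k$ $(k\ge1)$ defines a trace-preserving automorphism. We say
that $x$ has degree $a$ if these automorphisms send $x$ to $z^ax$. We use
three standard facts, of which the last two are checked on monomials.
\begin{itemize}
\item[(P1)] Any unitaries $w_1,\dots,w_n$ with $w_jw_k=qw_kw_j$ for $j<k$ are
the images of $u_1,\dots,u_n$ under a $*$-homomorphism of
$C^*(u_1,\dots,u_n)$.
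\item[(P2)] If $x\in\M_A$, $y\in\M_{A'}$ and $A\cap A'=\emptyset$, then
$\tau(xy)=\tau(x)\tau(y)$.
\item[(P3)] If moreover $\max A<\min A'$ and $x,y$ have degrees $a,b$, then
$xy=q^{ab}yx$. An element of nonzero degree has trace zero.
\end{itemize}
For $c\in\C^n$ we put
$$
Z(c)=\re\sum_{k=1}^nc_ku_k .
$$
When the coefficients are classical random variables, we average the law of
$Z(c)$ over them. The resulting probability and expectation are denoted by
$\p_q$ and $\E_q=\E\otimes\tau$.

The next proposition explains why this is the model to study. Call
$T_1,\dots,T_n$ independent if $\tau(a_1\cdots a_n)=\prod_k\tau(a_k)$
whenever each $a_k$ is a polynomial in $T_k$ and $T_k^*$. Related restrictions
on $q$ appear in \cite{BBP}.

\begin{Proposition}\label{structure}
Let $T_1,\dots,T_n$, $n\ge2$, be independent nonzero normal elements of a
tracial probability space. Suppose that $T_jT_k=qT_kT_j$ for $j<k$, where
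$q\in\C$. Then $|q|=1$. If $q$ is not a root of unity, the law of each $T_k$
is rotation invariant. Whenever these laws are rotation invariant, $(T_k)$
has the same joint $*$-moments as $(\xi_ku_k)$, where the $\xi_k$ are
independent classical variables distributed as $|T_k|$.
\end{Proposition}
\textbf{Proof.} By independence and the trace property, $\|T_1T_2\|_2$ and
$\|T_2T_1\|_2$ both equal $\|T_1\|_2\|T_2\|_2>0$. Hence $|q|=1$. The
Fuglede--Putnam theorem gives $T_jT_k^*=\bar qT_k^*T_j$ for $j<k$. For
$y=T_j^aT_j^{*b}$ and $k\ne j$ we get
$\tau(yT_kT_k^*)=q^{\pm(a-b)}\tau(yT_k^*T_k)$, so $\tau(y)=0$ unless
$q^{a-b}=1$. This proves the second claim. Finally, a word can be sorted by
index at the cost of a phase that is the same for both families. The
expectation of the sorted word factorizes. $\Box$

\medskip
Complex conjugation exchanges $q$ and $\bar q$. From now on we therefore fix
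$$
q=e^{i\pi\kappa},\quad0<\kappa\le1,\qquad p=\frac2{2-\kappa},\qquad
\gamma=\frac{1-\kappa}2=\frac1p-\frac12 .
$$
The exponent conjugate to $p$ is $2/\kappa$.

\section{Kernel regression estimation with $q$-commuting errors}

Let $(X_i,\eta_i)$, $i\ge1$, be independent copies of a classical pair
$(X,\eta)$ of real variables, and let $r$ be a real function. The responses
are
$$
Y_i=r(X_i)+\eta_iu_i .
$$
Thus $r(x)=\E_q(Y_i\,|\,X_i=x)$, and the errors $Y_i-r(X_i)$ are independent
and $q$-commute. Given a kernel $K$ and a bandwidth $h=h_n$, put
$$
\widehat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad
W_i(x)=\frac{K((x-X_i)/h)}{nh\widehat f_n(x)},
$$
with $0/0=0$. Since $r$ is real, we take the real part of the
Nadaraya--Watson estimator:
\begin{equation}\label{est}
\widehat r_n(x)=\re\sum_{i=1}^nW_i(x)Y_i
=\sum_{i=1}^nW_i(x)r(X_i)+Z(c(x)),\qquad c_i(x)=W_i(x)\eta_i .
\end{equation}

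\begin{Remark}\upshape
The operators $\widehat r_n(x)$ do not commute, so they have no joint law. As
usual in this situation, strong convergence means convergence of
$\|(\widehat r_n(x)-r(x))\Pi\|$ for projections $\Pi$ of trace arbitrarily
close to $1$. For commuting variables this is almost sure convergence, by
Egorov's theorem.
\end{Remark}

\section{Assumptions and results}

\subsection{Assumptions}

The following conditions are used only for the regression results.

\begin{Assumption}\label{A1}
There are $0<a\le a'<1$ such that $n^{-a'}\le h_n\le n^{-a}$ for large $n$.
\end{Assumption}
\begin{Assumption}
On a neighbourhood of a compact interval $I$ of positive length, $X$ has a
density $f>0$, the functions $f$ and $r$ are of class $C^2$, and
$\sigma^2(x)=\E(\eta^2|X=x)$ is continuous and positive.
\end{Assumption}
\begin{Assumption}
The variable $\eta$ is bounded.
\end{Assumption}
\begin{Assumption}\label{A4}
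The kernel $K$ is an even Lipschitz probability density supported in
$[-1,1]$.
\end{Assumption}
With $g=rf$, we set
$$
\mathscr E(x)=\frac{g''(x)-r(x)f''(x)}{2f(x)}\int t^2K(t)\,dt,\qquad
\mathscr V(x)=\frac{\sigma^2(x)}{2f(x)}\int K^2(t)\,dt .
$$

\subsection{Main results}

The first theorem needs no independence, centring or boundedness.

\begin{Theorem}\label{unc}
{\upshape(i)} Let $\varphi$ be a state on a unital $*$-algebra. Suppose that
$T_jT_k^*=\bar qT_k^*T_j$ for $1\le j<k\le n$, and put
$d_k=\frac12\varphi(T_k^*T_k+T_kT_k^*)$. Then, with $0/0=0$,
\begin{equation}\label{main}
\sum_{k=1}^n\left(\frac{|\varphi(T_k)|^2}{d_k}\right)^{1/\kappa}\le1 .
\end{equation}
The constant $1$ is attained. With any exponent smaller than $1/\kappa$, no
bound independent of $n$ holds.

{\upshape(ii)} For all $n$ and all $c\in\C^n$,
$$
e^{-\kappa}\|c\|_p\le\|Z(c)\|\le\|c\|_p .
$$
\end{Theorem}

Thus the $u_k$ span $\ell^p$, where $p$ moves from $1$ to $2$ as $q$ moves
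from $1$ to $-1$. The next theorem covers the whole range between the
variance and the operator norm. Let $c_1^\downarrow\ge c_2^\downarrow\ge\cdots$
be the numbers $|c_k|$ in decreasing order, followed by zeros, and put
$$
\Phi_m(c)=\Big(\sum_{k\le m}(c_k^\downarrow)^p\Big)^{1/p}
+m^\gamma\Big(\sum_{k>m}(c_k^\downarrow)^2\Big)^{1/2}.
$$

\begin{Theorem}\label{mom}
Let $c\in\C^n$, let $s\ge1$, and let $m\ge2$ be an integer.

{\upshape(i)} We have $\tau\big(|Z(c)|>4s^\gamma\|c\|_2\big)\le2e^{-s}$ and
$\|Z(c)\|_m\le5m^\gamma\|c\|_2$.

{\upshape(ii)} We have
$$
\tfrac1{48}\Phi_m(c)\le\|Z(c)\|_m\le5\Phi_m(c).
$$

{\upshape(iii) ($q$-Bernstein inequality)} If $\xi_1,\dots,\xi_n$ are
independent classical variables with $|\xi_k|\le b$ and
$\sum_k\E|\xi_k|^2\le v$, then
$$
\p_q\Big(\Big|\re\sum_{k=1}^n\xi_ku_k\Big|>
4s^{-\kappa/2}\sqrt{2vs+b^2s^2}\Big)\le3e^{-s}.
$$
\end{Theorem}

We turn to limit theorems. In this paper, \emph{$q$-normal} refers to the law
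of the variable $G_q$ below. It differs from the compactly supported
$q$-Gaussian law used in \cite{NM}.

\begin{Theorem}\label{limit}
{\upshape(i)} There is a symmetric real variable $G_q$ of variance $1$ such
that $\sqrt2Z(c)\to G_q$ in law whenever $\|c\|_2\to1$ and
$\|c\|_\infty\to0$. The same limit holds under $\p_q$ for
$c=(\xi_1,\dots,\xi_n)/V_n$, if the $\xi_k$ are independent,
$V_n^2=\sum_{k\le n}\E|\xi_k|^2$, and
$V_n^{-2-\delta}\sum_{k\le n}\E|\xi_k|^{2+\delta}\to0$ for some $\delta>0$.
For $\kappa<1$ and $t\ge6$,
$$
\exp\big(-(500t)^{1/\gamma}\big)\le\p(|G_q|>t)
\le2\exp\big(-(t/6)^{1/\gamma}\big).
$$

{\upshape(ii)} Let $Z_n=\re(u_1+\dots+u_n)$. For a projection $\Pi\in\M$, put
$$
L(\Pi)=\limsup_{n\to\infty}\frac{\|Z_n\Pi\|}{\sqrt n\,(\log\log n)^\gamma}.
$$
There is an absolute constant $C$ such that $L(\Pi)\ge\sqrt{\tau(\Pi)}/C$ for
every $\Pi$, while $L(\Pi)\le C$ for projections of trace arbitrarily close
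to $1$.
\end{Theorem}

The last two theorems concern the estimator.

\begin{Theorem}\label{normal}
Under Assumptions \ref{A1}--\ref{A4}, if $x\in I$ and
$\sqrt{nh_n^5}\to\lambda<\infty$, then under $\p_q$
$$
\sqrt{nh_n}\,\big(\widehat r_n(x)-r(x)\big)
\stackrel{\mathscr L}{\longrightarrow}
\lambda\mathscr E(x)+\sqrt{\mathscr V(x)}\,G_q .
$$
\end{Theorem}

\begin{Theorem}\label{strong}
Suppose that Assumptions \ref{A1}--\ref{A4} hold, and put
$$
\varepsilon_n=\sqrt{\frac{(\log n)^{1-\kappa}}{nh_n}},\qquad
R_n(\Pi)=\sup_{x\in I}\big\|(\widehat r_n(x)-r(x))\Pi\big\| .
$$
There is a nonrandom constant $C$, independent of $q$, such that the
following statements hold for almost every sequence $(X_i,\eta_i)$.

{\upshape(i)} $R_n(1)=O\big(h_n^2+(nh_n)^{-\kappa/2}\big)$.

{\upshape(ii)} There are projections $\Pi\in\M$ of trace arbitrarily close to
$1$ with $\limsup_nR_n(\Pi)/(h_n^2+\varepsilon_n)\le C$.

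{\upshape(iii)} If $h_n^2=o(\varepsilon_n)$, then
$\liminf_nR_n(\Pi)/\varepsilon_n\ge\sqrt{\tau(\Pi)}/C$ for every projection
$\Pi\in\M$.
\end{Theorem}

\begin{Remark}\upshape
Part (i) bounds the operator norm. The estimator is therefore consistent in
every state of $\M$, including states in which the errors are neither centred
nor independent. Balancing the terms in (ii) gives the rate
$((\log n)^{1-\kappa}/n)^{2/5}$, in place of the classical $(\log n/n)^{2/5}$.
We do not determine the best constants in Theorem \ref{unc}(ii) or in
Theorems \ref{mom}, \ref{limit} and \ref{strong}.
\end{Remark}

\subsection{Auxiliary results}

We first record what Theorem \ref{unc} gives for the dilation problem of
\cite{GPSS}. Write $u_k^\theta$ for the generators with $q=e^{i\theta}$. Let
$C_n(\theta,\theta')$ be the least $C>0$ for which a unital completely
positive map on $C^*(u_1^{\theta'},\dots,u_n^{\theta'})$ sends each
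$u_k^{\theta'}$ to $u_k^\theta/C$.

\begin{Proposition}
If $\delta=|\theta-\theta'|/\pi\in(0,1]$, then
$n^{\delta/2}\le C_n(\theta,\theta')\le e^\delta n^{\delta/2}$.
\end{Proposition}
The upper bound given by \cite[Theorem 5.4]{GPSS} in this case is
$e^{\delta n/2+o(1)}$.

\medskip\noindent
\textbf{Proof.} Take $w_k$ and $\Omega$ from Lemma \ref{weyl} below, with
$\pi\beta=\theta'-\theta$ and $\ell_k=1/n$. By (P1),
$u_k^{\theta'}\mapsto u_k^\theta\otimes w_k$ defines a $*$-homomorphism.
Compressing the second factor to $\Omega$ gives the upper bound.

Conversely, let $\Psi$ be a map as in the definition. The unitaries
$u_k^\theta\otimes u_k^{-\theta}$ commute, and their joint law is uniform on
the $n$-torus. Hence some state takes the value $1$ on all of them. Its
composition with $\Psi\otimes\mathrm{id}$ takes the value $1/C$ on each
$u_k^{\theta'}\otimes u_k^{-\theta}$. These unitaries, in the given or the
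reverse order, commute up to $e^{i\pi\delta}$. So (\ref{main}) gives
$nC^{-2/\delta}\le1$. $\Box$

\medskip
The lower bounds in Theorems \ref{limit} and \ref{strong} use the following
consequence of Theorem \ref{mom}.

\begin{Lemma}\label{low}
If $c\ne0$ and the integer $m\ge2$ satisfies $2m\|c\|_\infty^2\le\|c\|_2^2$,
then
$$
\tau\big(|Z(c)|>m^\gamma\|c\|_2/136\big)\ge e^{-13m}.
$$
\end{Lemma}
\textbf{Proof.} Let $\|c\|_2=1$ and $Z=Z(c)$. Since
$\Phi_m(c)\ge m^\gamma/\sqrt2$, Theorem \ref{mom} gives
$\|Z\|_m\ge m^\gamma/68$ and $\|Z\|_{2m}\le5(2m)^\gamma\le482\|Z\|_m$. By the
Paley--Zygmund inequality,
$$
\tau\big(|Z|>\|Z\|_m/2\big)\ge(1-2^{-m})^2\,482^{-2m}\ge e^{-13m}.\quad\Box
$$

The classical part of the estimator is handled in the usual way.

\begin{Lemma}\label{design}
Under Assumptions \ref{A1}--\ref{A4}, almost surely and uniformly in
$x,x'\in I$,
\begin{gather*}
nh\|c(x)\|_2^2\to2\mathscr V(x),\qquad\|c(x)\|_\infty=O\big((nh)^{-1}\big),
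\qquad\|c(x)-c(x')\|_1=O\big(|x-x'|h^{-2}\big),\\
\sum_{i=1}^nW_i(x)r(X_i)-r(x)=h^2\mathscr E(x)+o\big(h^2+(nh)^{-1/2}\big).
\end{gather*}
\end{Lemma}
\textbf{Proof.} Write $K_x=K((x-X)/h)$. Let $\psi_x(X,\eta)$ be one of $K_x$,
$\eta^2K_x^2$ and $h^{-1}(r(X)-r(x))K_x$. Each is uniformly bounded, has
second moment $O(h)$, and is Lipschitz in $x$ with constant $O(1/h)$. The
classical Bernstein inequality on a grid of mesh $n^{-3}$ and the
Borel--Cantelli lemma give
$$
\sup_{x\in I}\Big|\frac1{nh}\sum_{i=1}^n
\big(\psi_x(X_i,\eta_i)-\E\psi_x\big)\Big|
=O\Big(\sqrt{\frac{\log n}{nh}}\Big)\quad\text{a.s.}
$$
By continuity and Taylor's formula, the three means $h^{-1}\E\psi_x$ equal
$f+o(1)$, $\sigma^2f\int K^2+o(1)$ and $hf\mathscr E+o(h)$, uniformly on $I$.
In particular, $\widehat f_n$ is eventually bounded away from zero on $I$.
The first and last claims follow, because $h\sqrt{\log n}\to0$. The other two
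follow because $\eta$ is bounded and $K$ is bounded and Lipschitz. $\Box$

\section{Proofs}

\subsection{Technical lemmas}

In the first two lemmas, $\ell_1,\dots,\ell_n$ are positive numbers with sum
$1$.

\begin{Lemma}\label{matrix}
There is a positive semidefinite matrix $P$ such that
$$
P_{kk}=\ell_k^{1+\kappa},\qquad\sum_{j,k}P_{jk}=1,\qquad
\overline{P_{jk}}+qP_{jk}=0\quad(j<k).
$$
\end{Lemma}
\textbf{Proof.} If $\kappa=1$, take $P_{jk}=\ell_j\ell_k$. If $\kappa<1$, put
$$
F(t)=|t|^{\kappa-1}e^{i\pi(1-\kappa)\sgn(t)/2}\qquad(t\ne0).
$$
This is the limit, as $\epsilon\downarrow0$, of the positive definite
functions
$$
(\epsilon-it)^{\kappa-1}
=\frac1{\Gamma(1-\kappa)}\int_0^\infty y^{-\kappa}e^{-\epsilon y}e^{ity}\,dy .
$$
They are dominated by the locally integrable function $|t|^{\kappa-1}$. For
every bounded interval $J$,
$$
\int_J\int_JF(t-s)\,dt\,ds=N|J|^{1+\kappa},\qquad
N=\frac{2\sin(\pi\kappa/2)}{\kappa(1+\kappa)}>0 .
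$$
Cut $[0,1]$ into consecutive intervals $J_k$ of lengths $\ell_k$, and define
$$
P_{jk}=\frac1N\int_{s\in J_j}\int_{t\in J_k}F(t-s)\,dt\,ds .
$$
By dominated convergence, $P$ is positive semidefinite. The first two
identities follow by taking $J=J_k$ and $J=[0,1]$. For $j<k$, the argument of
$P_{jk}$ is $\pi(1-\kappa)/2$. Hence $qP_{jk}/\overline{P_{jk}}=e^{i\pi}=-1$.
$\Box$

\begin{Lemma}\label{weyl}
For every $\beta\in[-1,1]$ there are unitaries $w_1,\dots,w_n$ and a unit
vector $\Omega$ such that
$$
w_jw_k=e^{i\pi\beta}w_kw_j\quad(j<k),\qquad
\langle\Omega,w_k\Omega\rangle=e^{-|\beta|}\ell_k^{|\beta|/2}.
$$
\end{Lemma}
\textbf{Proof.} Inner products are conjugate linear in the first variable.
The Weyl unitaries on a symmetric Fock space with vacuum $\Omega$ satisfy
$$
\mathcal W(v)\mathcal W(v')
=e^{-2i\im\langle v,v'\rangle}\mathcal W(v')\mathcal W(v),\qquad
\langle\Omega,\mathcal W(v)\Omega\rangle=e^{-\|v\|^2/2}.
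$$
It is enough to find $v_k\in\ell^2$ with $\im\langle v_j,v_k\rangle=\pi/2$
for $j<k$ and $\|v_k\|^2=2-\log\ell_k$. We then take
$w_k=\mathcal W(\sqrt{|\beta|}\,v_k)$ if $\beta\le0$, and
$w_k=\mathcal W(\sqrt\beta\,\bar v_k)$ if $\beta>0$.

Cut $[-1,1]$ into consecutive intervals $J_k$ of lengths $2\ell_k$. Let $v_k$
be the coordinatewise average over $t\in J_k$ of the sequence
$$
\Big(\frac{1+it}{\sqrt2},\ e^{it},\ \frac{e^{2it}}{\sqrt2},\
\frac{e^{3it}}{\sqrt3},\ \dots\Big).
$$
In $L^2(-2,2)$ we have
$\sum_{m\ge1}e^{imx}/m=-\log|2\sin(x/2)|+i(\pi\sgn x-x)/2$. Therefore
$\langle v_j,v_k\rangle$ is the average over $(s,t)\in J_j\times J_k$ of
$$
\frac{1+st}2-\log\Big|2\sin\frac{t-s}2\Big|+\frac{i\pi}2\sgn(t-s).
$$
This gives the imaginary parts. Next, $|2\sin(x/2)|\ge|x|\sin1$ for
$|x|\le2$, and the average of $-\log|t-s|$ over $J_k\times J_k$ is
$\frac32-\log(2\ell_k)$. Hence
$$
\|v_k\|^2\le\tfrac52-\log(2\sin1)-\log\ell_k<2-\log\ell_k .
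$$
Adding a separate new coordinate to each $v_k$ produces equality. $\Box$

\medskip
By a \emph{block} of $c$ we mean a sum $B=\sum_{k\in A}c_ku_k$ over an
interval $A$ of integers. Its \emph{mass} is $\mu=\sum_{k\in A}|c_k|^2$. A word
$u_{k_1}^*u_{l_1}\cdots u_{k_m}^*u_{l_m}$ has trace zero unless $(l_i)$ is a
permutation of $(k_i)$, and its trace always has modulus at most $1$. Thus
\begin{equation}\label{block}
\tau(B^*B)=\mu,\qquad\tau\big((B^*B)^m\big)\le m!\,\mu^m\quad(m\ge1).
\end{equation}

\begin{Lemma}\label{riesz}
Let $B_1,\dots,B_M$ be blocks of $c$ on disjoint intervals, with masses
$\mu_j$. If $m\ge\max(M,2)$, then
$$
\|Z(c)\|_m\ge\frac1{16}\Big(\sum_{j=1}^M\mu_j^{p/2}\Big)^{1/p}.
$$
\end{Lemma}
\textbf{Proof.} Discard the zero blocks and number the others from left to
right. Let $B_j=U_j|B_j|$ be the polar decomposition. By its uniqueness, the
contraction $U_j$ has degree $1$. Apply Lemma \ref{weyl} with $\beta=-\kappa$
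and with $\ell_j$ proportional to $\mu_j^{p/2}$. Write $\omega$ for the state
given by $\Omega$.

By (P3), the operators $1+\re(U_j\otimes w_j)$ commute. Each lies between $0$
and $2$. Hence
$$
\rho=(\mathrm{id}\otimes\omega)
\Big(\prod_{j=1}^M\big(1+\re(U_j\otimes w_j)\big)\Big)
$$
satisfies $0\le\rho\le2^M$. Expand the product, and note that
$\tau(U_i)=\tau(U_i^*)=0$. By (P2) and the trace property, a term containing
$U_i$ or $U_i^*$ contributes nothing to $\tau(\rho)$, and nothing to
$\tau(\rho B_j)$ for $j\ne i$. Also $\tau(B_j)=\tau(U_jB_j)=0$ by (P3).
Therefore
$$
\tau(\rho)=1,\qquad
\tau(\rho B_j)=\tfrac12\omega(w_j^*)\tau(U_j^*B_j)
=\tfrac12e^{-\kappa}\ell_j^{\kappa/2}\|B_j\|_1 .
$$
For $k$ outside the blocks, $\tau(\rho u_k)=0$ by (P2). H\"older's inequality
and (\ref{block}) give
$\|B_j\|_1\ge\|B_j\|_2^3/\|B_j\|_4^2\ge\sqrt{\mu_j/2}$. It follows that
$$
\tau(\rho Z(c))\ge\frac1{2\sqrt2\,e}\sum_j\ell_j^{\kappa/2}\mu_j^{1/2}
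=\frac1{2\sqrt2\,e}\Big(\sum_j\mu_j^{p/2}\Big)^{1/p}.
$$
Finally, $\|\rho\|_{m/(m-1)}\le\|\rho\|^{1/m}\le2$, so
$\tau(\rho Z(c))\le2\|Z(c)\|_m$. Since $4\sqrt2\,e<16$, the lemma follows.
$\Box$

\begin{Lemma}\label{bc}
Let $A_1,\dots,A_N$ be disjoint sets, let $x_l\in\M_{A_l}$ be self-adjoint,
and let $t_l>0$. Suppose that $\Lambda=\sum_l\tau(|x_l|>t_l)>0$. Then every
projection $\Pi\in\M$ satisfies
$$
\max_l\,t_l^{-2}\|x_l\Pi\|^2\ge\tau(\Pi)-\Lambda^{-1/2}.
$$
\end{Lemma}
\textbf{Proof.} Put $Q_l=1(|x_l|>t_l)$ and $Q=\Lambda^{-1}\sum_lQ_l$. By (P2),
$\|Q-1\|_2^2\le1/\Lambda$. Hence $\tau(Q\Pi)\ge\tau(\Pi)-\Lambda^{-1/2}$. On
the other hand, $Q_l\le x_l^2/t_l^2$, so
$$
\tau(Q_l\Pi)=\tau(Q_l\Pi Q_l)\le\|Q_l\Pi\|^2\tau(Q_l)
\le t_l^{-2}\|x_l\Pi\|^2\tau(Q_l).
$$
Summing over $l$ completes the proof. $\Box$

\subsection{Proof of Theorem \ref{unc}}

(i) Discard the indices with $\varphi(T_k)=0$. Neither the hypothesis nor
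(\ref{main}) changes when $T_k$ is multiplied by a nonzero scalar, so we may
assume that $\varphi(T_k)=1$. Then $d_k\ge1$. Put
$$
G_{jk}=\varphi(T_j^*T_k),\qquad H_{jk}=\varphi(T_kT_j^*).
$$
These matrices are Hermitian, and $H_{jk}=qG_{jk}$ for $j<k$. The matrices
with entries
$$
G_{jk}-1=\varphi\big((T_j-1)^*(T_k-1)\big),\qquad
H_{jk}-1=\varphi\big((T_k-1)(T_j-1)^*\big)
$$
are positive semidefinite. Take $P$ from Lemma \ref{matrix}. By the Schur
product theorem,
$$
0\le\sum_{j,k}\Big(\overline{P_{jk}}(G_{jk}-1)+P_{jk}(H_{jk}-1)\Big)
=2\sum_k\ell_k^{1+\kappa}d_k-2 .
$$
The equality holds because $\overline{P_{jk}}G_{jk}+P_{jk}H_{jk}$ vanishes
for $j<k$, and hence also for $j>k$. Now put $\Sigma=\sum_kd_k^{-1/\kappa}$
and choose $\ell_k=d_k^{-1/\kappa}/\Sigma$. The inequality becomes
$\Sigma^{-\kappa}\ge1$, which is (\ref{main}).

Equality holds for $n=1$ and $T_1=1$. Lemma \ref{weyl} with $\beta=\kappa$ and
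$\ell_k=1/n$ gives an example with $|\varphi(T_k)|^2/d_k=(e^2n)^{-\kappa}$ for
all $k$. So the exponent cannot be lowered.

(ii) By (\ref{main}) and H\"older's inequality,
\begin{equation}\label{holder}
\Big|\varphi\Big(\sum_{k=1}^nT_k\Big)\Big|
\le\Big(\sum_{k=1}^nd_k^{p/2}\Big)^{1/p}
\le n^\gamma\Big(\sum_{k=1}^nd_k\Big)^{1/2}.
\end{equation}
The upper bound follows by taking $T_k=c_ku_k$ and the supremum over states.
For the lower bound, discard the zero coefficients. Apply Lemma \ref{weyl}
with $\beta=\kappa$ and $\ell_k=|c_k|^p/\|c\|_p^p$. Property (P1), applied to
the unitaries $\bar c_kw_k/|c_k|$, gives
$$
\|Z(c)\|\ge e^{-\kappa}\sum_k|c_k|\ell_k^{\kappa/2}=e^{-\kappa}\|c\|_p.\quad\Box
$$

\subsection{Proof of Theorem \ref{mom}}

(i) We may assume that $\|c\|_2=1$ and $c_n\ne0$. Write $Z=Z(c)$,
$N=\lceil s\rceil$ and $s_k=\sum_{i\le k}|c_i|^2$. Mark the index $k$ if
$(s_{k-1},s_k]$ contains a multiple of $1/N$. At most $N$ indices are marked,
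and $n$ is one of them. Make a block of each marked index and of each maximal
run of unmarked indices. This gives at most $2N$ consecutive blocks $B_j$.
Each is a single term or has mass $\mu_j\le1/N$.

Put $D_j=\frac12(B_j^*B_j+B_jB_j^*)$ and $D=\sum_jD_j$. By (P3), the blocks
satisfy the hypothesis of Theorem \ref{unc}(i). So (\ref{holder}) gives
$$
|\langle\zeta,Z\zeta\rangle|\le(2N)^\gamma\langle\zeta,D\zeta\rangle^{1/2}
$$
for every unit vector $\zeta$. The ranges of $1(Z>2(2N)^\gamma)$ and
$1(D\le4)$ therefore meet only in zero. The same is true with $-Z$ in place
of $Z$. By (\ref{lattice}),
\begin{equation}\label{compare}
\tau\big(|Z|>2(2N)^\gamma\big)\le2\tau(D>4).
\end{equation}

The $D_j$ have degree zero. By (P2) and (P3), they are commuting independent
variables. Put $y_j=N\mu_j/2$. For a single term we have $D_j=\mu_j$, so
$\tau(e^{ND_j/2})=e^{y_j}\le4^{y_j}$. For the other blocks, $y_j\le\frac12$.
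Minkowski's inequality and (\ref{block}) give $\tau(D_j^l)\le l!\,\mu_j^l$,
and hence $\tau(e^{ND_j/2})\le(1-y_j)^{-1}\le4^{y_j}$. Thus
$\tau(e^{ND/2})\le2^N$, and
$$
\tau(D>4)\le2^Ne^{-2N}\le e^{-s}.
$$
Since $2(2N)^\gamma\le2(4s)^\gamma\le4s^\gamma$, the tail bound follows from
(\ref{compare}).

The tail bound shows that $|Z|$ is stochastically dominated by
$4(1+E)^\gamma$, where $E$ is a standard exponential variable. Hence
$\|Z\|_m\le4(1+m)^\gamma\le5m^\gamma$.

(ii) Write $c=c'+c''$, where $c'$ retains the $m$ coefficients of largest
modulus. Put $t=\|c''\|_2$, so that $\Phi_m(c)=\|c'\|_p+m^\gamma t$. The upper
bound follows from Theorem \ref{unc}(ii) for $c'$ and from (i) for $c''$.

Lemma \ref{riesz}, with the terms of $c'$ as blocks, gives
$\|c'\|_p\le16\|Z(c)\|_m$. It remains to show that
$m^\gamma t\le32\|Z(c)\|_m$ when $t>0$. If $\|c''\|_\infty^2\ge t^2/m$, then
$\|c'\|_p\ge m^{1/p}t/\sqrt m=m^\gamma t$, and we are done.

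Otherwise, read the indices from left to right, and close an interval as soon
as its mass for $c''$ reaches $t^2/m$. Each completed interval has mass in
$[t^2/m,2t^2/m)$ for $c''$, and the remainder has mass less than $t^2/m$. The
number $M$ of completed intervals thus satisfies $M\le m<2M+1$, so
$M\ge m/2$. Their masses for $c$ are at least $t^2/m$. By Lemma \ref{riesz},
$$
\|Z(c)\|_m\ge\frac1{16}\Big(\frac m2\Big)^{1/p}\frac t{\sqrt m}
\ge\frac{m^\gamma t}{32}.
$$

(iii) Since $e^y\le1+2y$ on $[0,1]$, we have
$\E\exp(b^{-2}\sum_k|\xi_k|^2)\le\exp(2v/b^2)$. So
$\sum_k|\xi_k|^2\le2v+b^2s$ with probability at least $1-e^{-s}$. Now apply
(i) conditionally on the $\xi_k$. $\Box$

\subsection{Proof of Theorem \ref{limit}}

(i) Odd moments of $Z(c)$ vanish by (P3). Expand $\tau((\sqrt2Z(c))^{2m})$
into words. Only words containing each $u_k$ as often as $u_k^*$ contribute.
Those in which some index occurs at least four times contribute
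$O_m(\|c\|_\infty^2)$ in total.

Each remaining word determines a pairing $\mathcal P$ of $\{1,\dots,2m\}$.
For each pair $A$ it also determines an index $k_A$ and the exponent
$\epsilon_A=\pm1$ of the first letter of the pair. The indices $k_A$ are
distinct. The word has weight $2^{-m}\prod_A|c_{k_A}|^2$ and trace
$$
\prod_{(A,A')}q^{\epsilon_A\epsilon_{A'}\sgn(k_{A'}-k_A)},
$$
where the product is over the crossings $\min A<\min A'<\max A<\max A'$. By
symmetry, the sum of $\prod_A|c_{k_A}|^2$ over indices in a prescribed
relative order tends to $1/m!$. The $2m$-th moment therefore tends to
$$
\sum_{\mathcal P}\E\prod_{(A,A')}
q^{\epsilon_A\epsilon_{A'}\sgn(t_{A'}-t_A)},
$$
where the signs $\epsilon_A$ and the points $t_A\in[0,1]$ are independent and
uniform. By Theorem \ref{mom}(i), these limits satisfy Carleman's condition.
They determine a law, that of $G_q$, and convergence in law follows.

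Lyapunov's condition implies that $\max_k|\xi_k|/V_n\to0$ and
$\sum_k|\xi_k|^2/V_n^2\to1$ in probability. The second assertion follows by
passing to almost surely convergent subsequences and using dominated
convergence.

The upper tail bound follows from Theorem \ref{mom}(i), since $4\sqrt2<6$.
Lemma \ref{low} gives $\p(|G_q|\ge\sqrt2m^\gamma/136)\ge e^{-13m}$ for all
$m\ge2$. Take $m=\lceil(97t)^{1/\gamma}\rceil$. Then $\sqrt2m^\gamma/136>t$.
Since $1/\gamma\ge2$, we also have
$13m\le26(97t)^{1/\gamma}\le(500t)^{1/\gamma}$.

(ii) Let $E_n$ be the trace-preserving conditional expectation onto
$\M_{\{1,\dots,n\}}$. We use Cuculescu's inequality \cite{Cu}: for $y\ge0$ and
$\lambda>0$, there is a projection $\Pi$ with
$\tau(1-\Pi)\le\tau(y)/\lambda$ and $\Pi E_n(y)\Pi\le\lambda$ for all $n$.

For $j\ge2$ put $N=2^j$, $m=\lceil2\log j\rceil$, $t=5e\,m^\gamma\sqrt N$ and
$y=(Z_N^2-t^2)_+$. By Theorem \ref{mom}(i),
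$$
\tau(y)\le t^2\tau\big(|Z_N/t|^m\big)\le t^2j^{-2}.
$$
Let $\Pi_j$ be the projection obtained with $\lambda=t^2$, so that
$\tau(1-\Pi_j)\le j^{-2}$. For $n\le N$ we have $Z_n=E_n(Z_N)$, and hence
$Z_n^2\le E_n(Z_N^2)\le t^2+E_n(y)$. Thus $\|Z_n\Pi_j\|\le\sqrt2\,t$. It
follows that $L(\bigwedge_{j\ge J}\Pi_j)$ is bounded by an absolute constant.
By (\ref{lattice}), the trace of this projection tends to $1$ as
$J\to\infty$.

For the lower bound, put $x_j=Z_{2^{j+1}}-Z_{2^j}$,
$m_j=\lfloor(\log j)/13\rfloor$ and $t_j=2^{j/2}m_j^\gamma/136$. For large
$j$, Lemma \ref{low} gives $\tau(|x_j|>t_j)\ge1/j$. Since $\sum_j1/j$
diverges, Lemma \ref{bc} gives
$\sup_{j\ge J}\|x_j\Pi\|/t_j\ge\sqrt{\tau(\Pi)}$ for every large $J$. We
conclude by $\|x_j\Pi\|\le\|Z_{2^{j+1}}\Pi\|+\|Z_{2^j}\Pi\|$. $\Box$

\subsection{Proof of Theorem \ref{normal}}

Fix a sequence $(X_i,\eta_i)$ for which Lemma \ref{design} holds. Then
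$$
\sqrt{nh}\Big(\sum_iW_i(x)r(X_i)-r(x)\Big)\to\lambda\mathscr E(x).
$$
Theorem \ref{limit}(i) applies to the coefficients
$\sqrt{nh/(2\mathscr V(x))}\,c(x)$. It shows that $\sqrt{nh}\,Z(c(x))$
converges in law to $\sqrt{\mathscr V(x)}\,G_q$. By (\ref{est}), the result
holds conditionally on the sequence. Dominated convergence gives it under
$\p_q$. $\Box$

\subsection{Proof of Theorem \ref{strong}}

Fix a sequence for which Lemma \ref{design} holds. The scalar part of
$\widehat r_n(x)-r(x)$ is at most $(1+\sup_I|\mathscr E|)h^2+o(\varepsilon_n)$
in modulus. It remains to study $Z(c(x))$.

(i) We have $\|c(x)\|_1=O(1)$, since $\eta$ is bounded. By
Theorem \ref{unc}(ii),
$$
\|Z(c(x))\|\le\|c(x)\|_1^{1/p}\|c(x)\|_\infty^{\kappa/2}
=O\big((nh)^{-\kappa/2}\big).
$$

(ii) For $x$ in a grid of $I$ of mesh $n^{-3}$, put
$$
\Pi_{n,x}=1\big(|Z(c(x))|\le4(5\log n)^\gamma\|c(x)\|_2\big).
$$
By Theorem \ref{mom}(i), $\tau(1-\Pi_{n,x})\le2n^{-5}$. Let $\Pi$ be the meet
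of these projections over all $n\ge n_0$ and all grid points. By
(\ref{lattice}), $\tau(\Pi)\to1$ as $n_0\to\infty$. For large $n$ and every
grid point $x$,
$$
\|Z(c(x))\Pi\|\le13\,\big(\sup\nolimits_I\mathscr V\big)^{1/2}\varepsilon_n .
$$
Moving any $x\in I$ to the nearest grid point changes $Z(c(x))$ by
$O(n^{-3}h^{-2})=o(\varepsilon_n)$ in norm. This proves (ii).

(iii) Choose points $x_1,\dots,x_N\in I$ at mutual distances at least $3h$,
with $N\ge|I|/(3h)$. The vectors $c(x_l)$ have disjoint supports. Put
$$
m=\Big\lfloor\frac{a\log n}{26}\Big\rfloor,\qquad
t_l=\frac{m^\gamma\|c(x_l)\|_2}{136}.
$$
For large $n$ we have $t_l\ge\varepsilon_n/C$, where $C$ depends only on $a$
and $\inf_I\mathscr V$. Also
$m\|c(x_l)\|_\infty^2/\|c(x_l)\|_2^2=O(\log n/(nh))\to0$. So Lemma \ref{low}
applies, and
$$
\sum_{l=1}^N\tau\big(|Z(c(x_l))|>t_l\big)\ge Ne^{-13m}
\ge\frac{|I|}3\,n^{a/2}\to\infty .
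$$
Lemma \ref{bc} now gives
$\liminf_n\varepsilon_n^{-1}\max_l\|Z(c(x_l))\Pi\|\ge\sqrt{\tau(\Pi)}/C$. The
scalar part is $o(\varepsilon_n)$ by hypothesis, and the proof is complete.
$\Box$

\end{document}
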